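# Truncated QR in Streaming Tucker Approximation: The Sharp Error of the Best Pivot Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate a Tucker approximation can be when its factor matrices come from a truncated, column-pivoted QR factorization of a Gaussian sketch. Sun, Guo, Luo, Tropp, and Udell sketch each mode of an order-$N$ tensor with $k$ columns and keep $r$ of them. For $k=2r+1$, they state that the mean squared error is within a factor $2N$ of optimal with two passes, and $4N$ with one. We show that no pivot rule has this property when $r$ is large. For $N\ge2$ and $2r+1\le k\le 3^r$, the best rule has a worst-case two-pass ratio of order $N\sqrt{r/\log(k/r)}$, while greedy pivoting has a ratio of order at least $Nr/\log k$. When $r\to\infty$ and $k/r\to\kappa\in(1,\infty)$, the best ratio is asymptotic to
$$\frac{3\sqrt3}{8}\cdot\frac{Nr}{\sqrt{\log\binom kr}}.$$
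An exhaustive search that reads only the sketch attains it. The proofs rest on a sharp estimate for the smallest Frobenius norm of the inverse of a square submatrix of a Gaussian matrix.

## 1. Introduction

A tensor that is too large to store can be compressed as it streams past. The method of Sun et al. [21] records $k$ random combinations of the fibers in each mode, together with a small sketch of the core. Accuracy requires $k$ to exceed the target rank $r$, so the method must eventually discard some directions.

The cheapest way to do so is to stop a pivoted QR factorization of each sketch after $r$ steps. This choice also reduces the recommended core sketch from $(4r+3)^N$ entries to $(2r+1)^N$. According to [21, section 5.2.1], it leaves the quasi-optimality factor unchanged.

In this paper, we find the true cost of the truncation. A truncated pivoted QR factorization spans $r$ of the sketch columns, so we ask how well the best $r$ columns can do. Our contributions are as follows.

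- We prove a lower bound for every pivot rule, including rules that see the whole tensor. For $N\ge2$ and $k=2r+1$, the worst-case two-pass ratio of squared errors is at least $(0.5516\ldots-o(1))N\sqrt r$. This refutes the truncated QR guarantees of [21].
- We give a rule that matches the lower bound. It does so up to an absolute constant for $2r+1\le k\le3^r$, and with the sharp constant when $k/r\to\kappa\in(1,\infty)$. The rule is not computationally efficient.
- We show that greedy pivoting is much worse than the best rule. For $k=2r+1$, its ratio is at least of order $Nr/\log r$.
- We determine $\min_{|S|=r}\|G_S^{-1}\|_F^2$ to leading order for an $r\times k$ Gaussian matrix $G$ with $k/r\to\kappa\in(1,\infty)$. It has order $\sqrt r$, whereas the standard worst-case subset selection bounds give order $r$.

The broader claim of [21], that one pass suffices for quasi-optimality with factor $O(\sqrt N)$, remains true. Remark 5.6 obtains it from the other truncation method in that paper.

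## 2. Background and Related Work

### 2.1. Notation

We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the spectral norm, and $\dagger$ for the pseudoinverse. The matrix $G_S$ consists of the columns of $G$ indexed by $S$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
$$L=\log\binom kr,\qquad c_\star=\frac{3\sqrt3}{8}.$$
For $k\ge2r$, the number $L$ is within a constant factor of $r\log(k/r)$.

A *Gaussian* matrix has independent standard normal entries. If $G$ is an $r\times k$ Gaussian matrix with $k\ge r+2$, then [14, section 10 and Appendix A]
$$\mathbb E(GG^\top)^{-1}=\frac{I}{k-r-1},\qquad \mathbb E\|G^\dagger\|^2\le\frac{Ck}{(k-r)^2}.\tag{2.1}$$
For a Gaussian $G$ of any shape and fixed $A,B$, the variable $\|AGB\|_F^2$ has mean $\|A\|_F^2\|B\|_F^2$. Its second moment is at most three times its squared mean.

Tensors are real, with order $N\ge2$ and side lengths at least $r$. We write $X^{(n)}$ for the mode-$n$ unfolding of $\mathcal X$ and $\times_n$ for the mode-$n$ product. Let $\operatorname{opt}(\mathcal X)$ be the Frobenius distance from $\mathcal X$ to the tensors of multilinear rank at most $(r,\dots,r)$.

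### 2.2. The Tucker sketch

Draw independent Gaussian matrices $\Omega_n$ with $k$ columns and $\Phi_n$ with $s$ columns. The sketch of [21] consists of
$$X^{(n)}\Omega_n\quad(n\in[N]),\qquad \mathcal X\times_1\Phi_1^\top\cdots\times_N\Phi_N^\top.$$
From $X^{(n)}\Omega_n$ one extracts a matrix $Q_n$ with orthonormal columns. Put $P_n=Q_nQ_n^\top$ and $\Pi_n=Q_n(\Phi_n^\top Q_n)^\dagger\Phi_n^\top$. The two-pass and one-pass approximations are
$$\hat{\mathcal X}_2=\mathcal X\times_1P_1\cdots\times_NP_N,\qquad \hat{\mathcal X}_1=\mathcal X\times_1\Pi_1\cdots\times_N\Pi_N.$$
The first uses the best core for the given factors. It satisfies [24]
$$\|\mathcal X-\hat{\mathcal X}_2\|_F^2\le\sum_{n=1}^N\|(I-P_n)X^{(n)}\|_F^2.\tag{2.2}$$
A method is *quasi-optimal with factor $\alpha$* if $\mathbb E\|\mathcal X-\hat{\mathcal X}\|_F\le\alpha\operatorname{opt}(\mathcal X)$ for every $\mathcal X$.

### 2.3. Previous Work

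The truncated QR guarantee in [21] depends on a lemma in its Appendix B, which is attributed to Halko, Martinsson, and Tropp [14]. Their Frobenius bound concerns the span of all $k$ sketch columns. The lemma applies it to the $r$ columns kept by a rank-revealing factorization [13], and this is the step that fails. Our lower bounds do not apply to methods that truncate with an SVD, such as [15, 18].

Sharp bounds for the untruncated range finder appear in Witten and Candès [25] and in Epperly and Webber [9]. We borrow their use of a spectrum with two widely separated levels. Fahrbach and Ghadiri [10] showed that the squared error ratio $N$ of the HOSVD is tight.

For an arbitrary matrix, the best $r$ columns have squared error ratio at most $r+1$, and this is sharp [5]. Similarly, every $r\times k$ matrix $V$ with orthonormal rows has a square submatrix with $\|V_S^{-1}\|_F^2\le r(k-r+1)$ [12], and one can be found efficiently [1, 19]. In our setting these results lead to a ratio of order $Nr$. Shmalo [20] recently analyzed the *worst* conditioned square submatrix of a Gaussian matrix, which is the opposite extreme to ours.

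We need the probability that the inverse of a Gaussian matrix is unusually small. Szarek [22] gave bounds of this kind for individual singular values. The trace of an inverse Wishart matrix has been studied through Painlevé equations in the complex case [3] and through Coulomb gas calculations [23]. We give direct proofs of the estimates we use, based on the bidiagonal model [7]. The comparison of first and second moments follows the pattern of the random energy model [4]. The main work is to control the dependence between overlapping submatrices.

## 3. Square Submatrices of a Gaussian Map

In this section, we state the random matrix result behind our guarantees. Let $G$ be an $r\times k$ Gaussian matrix. For $|S|=r$, define
$$T_S=\|G_S^{-1}\|_F^2,\qquad \tilde T_S=\frac{\|G_S^{-1}G_{S^c}\|_F^2}{k-r},$$
and put $\psi=\mathbb E\min_ST_S$ and $\tilde\psi=\mathbb E\min_S\tilde T_S$. The first quantity governs our lower bounds and the second our upper bounds.

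Write $G=(GG^\top)^{1/2}V$. Then $V$ has orthonormal rows, is independent of $GG^\top$, and satisfies
$$\|V_S^{-1}\|_F^2=r+(k-r)\tilde T_S.\tag{3.1}$$
Choosing $S$ to minimize (3.1) and applying (2.1) gives
$$\psi\le\frac{r+(k-r)\tilde\psi}{k-r-1}.\tag{3.2}$$

**Theorem 3.1 (Best square submatrix).**

(a) If $2r+1\le k\le3^r$, then $cr/\sqrt L\le\psi\le Cr/\sqrt L$ and $\tilde\psi\le Cr/\sqrt L$.

(b) If $r\to\infty$ and $k/r\to\kappa\in(1,\infty)$, then $\psi$ and $\tilde\psi$ both equal $(c_\star+o(1))\,r/\sqrt L$. Moreover, $(\sqrt L/r)\min_ST_S\to c_\star$ in probability.

The constant has a simple origin. A single submatrix has $T_S\le r/u$ with probability roughly $\exp(-\frac{27}{64}u^2)$, and there are $e^L$ submatrices. The theorem says that their minimum behaves as if they were independent.

*Proof.* Appendix A proves the lower bounds on $\psi$, together with the lower bound in probability. Appendix B proves the upper bounds on $\tilde\psi$. Inequality (3.2) gives the remaining bounds on the means. Finally, a nonnegative variable that is at least $c_\star-o(1)$ with probability $1-o(1)$, and whose mean tends to $c_\star$, converges to $c_\star$ in probability. ∎

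## 4. Algorithms for Truncation

A *pivot rule* chooses sets $S_1,\dots,S_N\subset[k]$ of size $r$. It may inspect $\mathcal X$ and all the $\Omega_n$, and it is independent of the $\Phi_n$. The matrix $Q_n$ is an orthonormal basis for the span of $(X^{(n)}\Omega_n)_{S_n}$, padded to $r$ columns if necessary. Every truncated column-pivoted QR factorization has this form, including that of Gu and Eisenstat [13].

The *greedy* rule [2] repeatedly takes the column farthest from the span of those already taken. Our optimal rule instead pivots on right singular vectors, an idea due to Golub, Klema, and Stewart [11].

> **Algorithm 4.1. Exhaustive pivoting**
>
> **Given:** a factor sketch $Y$ with $k$ columns, and a rank $r$.
>
> 1. *Row space.* Let the rows of $V_1\in\mathbb R^{r\times k}$ be the leading right singular vectors of $Y$.
> 2. *Pivots.* Find a set $S$ of size $r$ that minimizes $\|V_{1,S}^{-1}\|_F$.
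>
> **Return:** the orthonormal factor in a QR factorization of $Y_S$.

The *ratio* of a rule is the least $\rho$ such that
$$\mathbb E\|\mathcal X-\hat{\mathcal X}_2\|_F^2\le\rho\operatorname{opt}(\mathcal X)^2$$
for all order-$N$ tensors of all sizes. Let $\mathcal R(N,r,k)$ be the infimum of the ratio over all pivot rules.

## 5. Guarantees

We state the main results first. We then reduce them to Theorem 3.1, leaving the probabilistic estimates to the appendices.

### 5.1. Two-pass approximation

**Theorem 5.1 (Optimal pivoting).** Let $N\ge2$.

(a) If $2r+1\le k\le3^r$, then $cNr/\sqrt L\le\mathcal R(N,r,k)\le CNr/\sqrt L$.

(b) If $r\to\infty$ and $k/r\to\kappa\in(1,\infty)$, then, uniformly in $N$,
$$\mathcal R(N,r,k)=(c_\star+o(1))\frac{Nr}{\sqrt L}.$$

Algorithm 4.1, applied to each mode, attains both upper bounds.

In particular, a ratio of order $N$ requires a sketch size $k$ that is exponential in $r$. The usual pivot rule gains even less from oversampling.

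**Theorem 5.2 (Greedy pivoting).** If $N\ge2$ and $2r+1\le k\le3^r$, then the greedy rule has ratio at least $cNr/\log k$.

The proofs use two lemmas. The first constructs the hard tensors.

**Lemma 5.3 (Lower reduction).** Let $G_1,\dots,G_N$ be independent $r\times k$ Gaussian matrices. For every pivot rule and $q\in\{1,2\}$,
$$\sup_{\operatorname{opt}(\mathcal X)>0}\frac{\mathbb E\|\mathcal X-\hat{\mathcal X}_2\|_F^q}{\operatorname{opt}(\mathcal X)^q}\ge\mathbb E\Big(1+\sum_{n=1}^N\min_S\|G_{n,S}^{-1}\|_F^2\Big)^{q/2}.$$
For the greedy rule, each minimum may be replaced by the value at the greedy set of $G_n$.

*Proof.* Work with side length $r+h$. Let $\mathcal X_0$ be superdiagonal with ones in its first $r$ positions. Let $\mathcal E$ be superdiagonal with entries $h^{-1/2}$ in its last $h$ positions. For $0<\varepsilon\le1$, the tensor $\mathcal X=\mathcal X_0+\varepsilon\mathcal E$ has $\operatorname{opt}(\mathcal X)=\varepsilon$. Its factor sketches are
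$$X^{(n)}\Omega_n=\begin{bmatrix}G_n\\ \varepsilon h^{-1/2}H_n\end{bmatrix},$$
where the $G_n$ and $H_n$ are independent Gaussian matrices.

Fix these matrices and the sets $S_n$, and put $K_n=h^{-1/2}H_{n,S_n}G_{n,S_n}^{-1}$. As $\varepsilon\to0$,
$$P_n=\begin{bmatrix}I&\varepsilon K_n^\top\\ \varepsilon K_n&0\end{bmatrix}+O(\varepsilon^2),$$
and hence
$$\frac{\mathcal X-\hat{\mathcal X}_2}{\varepsilon}\longrightarrow\mathcal E-\sum_n\mathcal X_0\times_n\begin{bmatrix}0&0\\K_n&0\end{bmatrix}.$$
Since $N\ge2$, the $N+1$ terms have disjoint supports. The squared norm of the limit is therefore $1+\sum_n\|K_n\|_F^2$.

There are finitely many choices of sets, so this limit commutes with minimization over them. Next let $h\to\infty$. Then $H_n^\top H_n/h\to I$ almost surely, so $\|K_n\|_F^2\to\|G_{n,S_n}^{-1}\|_F^2$ for every choice of $S_n$. Apply Fatou's lemma to both limits.

Greedy pivoting on $G_n$ almost surely has no ties. For all small $\varepsilon$, it therefore selects the same columns as greedy pivoting on the sketch. This gives the last claim. ∎

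**Lemma 5.4 (Upper reduction).** Let $k\ge r+2$, and let $A$ be a matrix with best rank-$r$ Frobenius error $\tau$. Apply Algorithm 4.1 to $Y=A\Omega$, where $\Omega$ is Gaussian with $k$ columns. The output $Q$ satisfies
$$\mathbb E\|(I-QQ^\top)A\|_F^2\le\Big(\frac{k-r}{k-r-1}\,\tilde\psi+\frac{Ck}{k-r}\Big)\tau^2.$$

*Proof.* If $\operatorname{rank}A\le r$, the error is almost surely zero. Otherwise, the row space of $V_1$ is almost surely unique. Complete $V_1$ to an orthogonal matrix $V$ with lower block $V_2$.

Replacing $(\Omega,V)$ by $(\Omega O,VO)$, for an independent Haar orthogonal $O$, preserves the law of $\Omega$. We may thus assume that $V$ is Haar distributed and independent of $\Omega V^\top$.

Let the columns of $U$ be the $r$ leading right singular vectors of $A$. Define
$$A_2=A(I-UU^\top),\quad G=U^\top\Omega,\quad F=G^\dagger U^\top,\quad Y_i=YV_i^\top,\quad F_i=V_iF.$$
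The $Y_i$ and $F_i$ are functions of $\Omega V^\top$. They are therefore independent of $K=V_{2,S}V_{1,S}^{-1}$. Since $Y_SV_{1,S}^{-1}=Y_1+Y_2K$,
$$\|(I-QQ^\top)A\|_F\le\|A-Y_1F_1-Y_2KF_1\|_F.$$

Multiplying $V_1$ and $V_2$ on the left by orthogonal matrices does not change $S$. So the law of $K$ is orthogonally invariant on both sides. Also $\|K\|_F^2=\|V_{1,S}^{-1}\|_F^2-r$. By (3.1), the entries of $K$ are centered and uncorrelated, with variance $\tilde\psi/r$. Consequently,
$$\mathbb E\|(I-QQ^\top)A\|_F^2\le\mathbb E\|A-Y_1F_1\|_F^2+\frac{\tilde\psi}{r}\,\mathbb E\big[\|Y_2\|_F^2\|G^\dagger\|_F^2\big].\tag{5.1}$$

The number $\|Y_2\|_F$ is the best rank-$r$ error of $Y$. It is at most $\|Y(I-G^\dagger G)\|_F=\|A_2\Omega(I-G^\dagger G)\|_F$. Since $A_2\Omega$ is independent of $G$,
$$\mathbb E\big[\|Y_2\|_F^2\mid G\big]\le(k-r)\tau^2.$$
By (2.1), the last term of (5.1) is at most $\tilde\psi\tau^2(k-r)/(k-r-1)$.

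For the other term, $YF=AUU^\top+A_2\Omega F$ gives
$$A-Y_1F_1=A_2-A_2\Omega F+Y_2F_2.$$
The three summands have mean squared norms at most $\tau^2$, $r\tau^2/(k-r-1)$, and $(k-r)\tau^2\,\mathbb E\|G^\dagger\|^2$. Each is at most $Ck\tau^2/(k-r)$. ∎

*Proof of Theorems 5.1 and 5.2.* Each unfolding has best rank-$r$ error at most $\operatorname{opt}(\mathcal X)$. The two lemmas and (2.2) give
$$1+N\psi\le\mathcal R(N,r,k)\le N\Big(\frac{k-r}{k-r-1}\,\tilde\psi+\frac{Ck}{k-r}\Big).$$
Now apply Theorem 3.1, noting that $r/\sqrt L\ge c$ when $k\le3^r$. Theorem 5.2 follows from Lemma 5.3 and Lemma C.1. ∎

### 5.2. One-pass approximation

We now specialize to the parameters recommended for truncated QR in [21].

**Corollary 5.5 (No rank-independent guarantee).** Let $N\ge2$, $k=s=2r+1$, and $r\to\infty$. The best worst-case ratio of mean squared error to $\operatorname{opt}(\mathcal X)^2$ is
$$\Big(\frac{3\sqrt3}{8\sqrt{2\log2}}+o(1)\Big)N\sqrt r$$
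for two passes, and exactly twice that for one pass. In either case, every pivot rule has quasi-optimality factor at least $(0.742-o(1))\sqrt N\,r^{1/4}$.

*Proof.* Here $L\sim2r\log2$, which gives the two-pass formula.

For one pass, we follow the core calculation of [21, Appendix A]. Condition on the $Q_n$. If $Q_n$ has $q$ columns, the independence of $\Phi_n^\top Q_n$ and $\Phi_n^\top(I-P_n)$ gives
$$\mathbb E\Pi_n=P_n,\qquad\mathbb E\Pi_n^\top\Pi_n=P_n+\frac{q}{s-q-1}(I-P_n).\tag{5.2}$$
For $q=r$, the second matrix is $I$. The $\Phi_n$ are independent, so
$$\mathbb E_\Phi\|\mathcal X-\hat{\mathcal X}_1\|_F^2=2\|\mathcal X\|_F^2-2\|\hat{\mathcal X}_2\|_F^2=2\|\mathcal X-\hat{\mathcal X}_2\|_F^2.$$

For the last claim, use Lemma 5.3 with $q=1$, the inequality $(\sum_nt_n)^{1/2}\ge N^{-1/2}\sum_nt_n^{1/2}$, and the convergence in probability in Theorem 3.1. The one-pass error is never smaller than the two-pass error. ∎

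**Remark 5.6 (Truncating the core).** Keep all $k=2r+1$ columns, take $s=2k+1$, and apply the ST-HOSVD to $\hat{\mathcal X}_1$. The factor given for this method in [21, section 5.2.2] is $2N+3\sqrt N$. In fact $3\sqrt N$ holds.

Indeed, applying the $\Pi_n$ to a best approximation of $\mathcal X$ does not increase its multilinear rank. Hence (5.2) gives $\mathbb E\operatorname{opt}(\hat{\mathcal X}_1)^2\le\operatorname{opt}(\mathcal X)^2$. The ST-HOSVD moves $\hat{\mathcal X}_1$ by at most $\sqrt N\operatorname{opt}(\hat{\mathcal X}_1)$ [24]. Add the untruncated bound $\mathbb E\|\mathcal X-\hat{\mathcal X}_1\|_F\le2\sqrt N\operatorname{opt}(\mathcal X)$ from [21, section 5.1].

**Remark 5.7.** We do not determine the sharp constant when $k/r\to\infty$, and we prove no upper bound for greedy pivoting. We also do not know whether a polynomial-time rule attains order $N\sqrt r$ for $k=2r+1$.

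## Appendix A. Large Deviations of the Inverse

An $n\times n$ Gaussian matrix has the same singular value distribution as the upper bidiagonal matrix $R$ with
$$R_{jj}=\sqrt{a_j},\qquad R_{j,j+1}=\sqrt{b_j},$$
where $a_j,b_j\sim\chi_j^2$ are independent [7]. We include an extra independent variable $b_n\sim\chi_n^2$, which does not enter $R$.

Let $x_j$ be the squared norm of column $j$ of $R^{-1}$. Put $z_j=b_jx_j$ and $z_0=0$. The equation $R^{-1}R=I$ gives
$$x_j=\frac{1+z_{j-1}}{a_j},\qquad\|R^{-1}\|_F^2=\sum_jx_j.\tag{A.1}$$

### A.1. An upper bound on the probability

**Lemma A.1.** Let $Z$ be an $r\times r$ Gaussian matrix. If $r\to\infty$, $u/\log r\to\infty$, and $u/r\to0$, then
$$\log\mathbb P\big(\|Z^{-1}\|_F^2\le r/u\big)\le-\big(\tfrac{27}{64}-o(1)\big)u^2.$$

*Proof.* Fix a small $\varepsilon>0$ and put $w=3u/8$. Define $w_j=w(j/r)^{1/3}$ for $j>\varepsilon r$, and $w_j=0$ otherwise. Let $F=\sum_jw_j\log(a_j/b_j)$. Since $(\log\Gamma)''(x)\sim1/x$,
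$$\log\mathbb Ee^F=\sum_j\log\frac{\Gamma(j/2+w_j)\Gamma(j/2-w_j)}{\Gamma(j/2)^2}\le(2+o(1))\sum_j\frac{w_j^2}{j}\le(3+o(1))w^2.$$

By (A.1),
$$\log(a_j/b_j)=\log(1+1/z_j)+\log(1+z_{j-1})-\log(1+z_j).$$
The weights are nondecreasing, and $\log(1+1/z)\ge1/(1+z)$. Summation by parts therefore gives
$$F\ge\sum_j\frac{w_j}{1+z_j}-w\log(1+z_r).$$

Call an index $j>\varepsilon r$ *exceptional* if $b_j>(1+\varepsilon)j$. Each is exceptional with probability at most $e^{-c\varepsilon^3r}$. So the probability of more than $\varepsilon r$ exceptional indices is at most $2^re^{-c\varepsilon^4r^2}$.

Suppose that there are at most $\varepsilon r$ of them, that $b_r\le2r$, and that $\sum_jx_j\le r/u$. Let $J$ contain the other indices above $\varepsilon r$. Cauchy–Schwarz gives
$$\sum_{j\in J}\frac{w_j}{1+z_j}\ge\sum_{j\in J}\frac{w_j/j}{1/j+(1+\varepsilon)x_j}\ge\frac{\big(\sum_{j\in J}\sqrt{w_j/j}\big)^2}{1/\varepsilon+(1+\varepsilon)r/u}.$$
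The sum in the numerator is at least $(1-(2\varepsilon)^{2/3}-o(1))\frac32\sqrt{wr}$. Also $w\log(1+z_r)=O(u\log r)=o(u^2)$. Hence $F\ge(1-C\varepsilon^{2/3})\frac94wu$ for large $r$.

The event $b_r\le2r$ is independent of $R$ and has probability at least $1/2$. By Markov's inequality, the probability in the lemma is at most
$$2\exp\Big((3+o(1))w^2-(1-C\varepsilon^{2/3})\tfrac94wu\Big)+2^{r+1}e^{-c\varepsilon^4r^2}.$$
The second term is negligible because $u=o(r)$. Finally, $3w^2-\frac94wu=-\frac{27}{64}u^2$. Let $\varepsilon\to0$. ∎

*Proof of the lower bounds in Theorem 3.1.* Suppose that $\sqrt L/\log r\to\infty$ and $L=o(r^2)$. Apply Lemma A.1 with $u=(1+\varepsilon)\sqrt L/c_\star$, and take a union bound over the $e^L$ subsets. Since $c_\star^2=27/64$,
$$\mathbb P\Big(\min_ST_S\le\frac{c_\star r}{(1+\varepsilon)\sqrt L}\Big)\to0.\tag{A.2}$$
This proves the lower bounds in part (b).

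For part (a), let $g_i$ be the columns of $G$. We have $T_S\ge r/\max_i\|g_i\|^2$ and $\mathbb E\max_i\|g_i\|^2\le C(r+\log k)$. By Jensen's inequality,
$$\psi\ge c\qquad\text{for }k\le3^r.\tag{A.3}$$
Suppose that $\psi\sqrt L/r\to0$ along a sequence with $2r+1\le k\le3^r$. Then (A.3) forces $L=o(r^2)$. Since $L\ge r\log2$, we get $r\to\infty$, and (A.2) gives a contradiction. ∎

### A.2. A lower bound on the probability

For $0<\theta\le1/4$, let $\mathcal K_{d,\theta}$ be the cone of invertible $d\times d$ matrices $Z$ with
$$\|Z\|\le\frac{3\|Z\|_F}{\sqrt d},\qquad\|Z\|_F^2\,\|Z^{-1}\|_F^2\le d^2\Big(\frac3{2\theta}+2\Big).$$

**Lemma A.2.** Fix $\theta$, and let $Z$ be a $d\times d$ Gaussian matrix. As $d\to\infty$,
$$\log\mathbb P(Z\in\mathcal K_{d,\theta})\ge-\big(\tfrac3{16}+o(1)\big)\theta^2d^2.$$

*Proof.* Put $y_j=\theta d(j/d)^{1/3}$, and define $t_j>0$ by $2j\sinh t_j=y_j$. The sequence $t_j$ is decreasing, and $e^{t_j}-1\le y_j/j$. Comparison with integrals gives
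$$\sum_j\frac1{y_j}\le\frac3{2\theta},\qquad\sum_j\frac{y_j}j\le3\theta d,\qquad\sum_jj(\cosh t_j-1)\le\sum_j\frac{y_j^2}{8j}\le\frac3{16}\theta^2d^2.\tag{A.4}$$
Let $\mathbb P'$ be the law under which $a_j\sim e^{t_j}\chi^2_{j+2}$ and $b_j\sim e^{-t_j}\chi_j^2$ independently.

*The inverse.* By (A.1),
$$\mathbb E'x_j=\frac{e^{-t_j}}{j}(1+\mathbb E'z_{j-1}),\qquad\mathbb E'z_j=e^{-2t_j}(1+\mathbb E'z_{j-1}).$$
Since $t_j$ decreases, induction gives $1+\mathbb E'z_{j-1}\le(1-e^{-2t_j})^{-1}$. Thus $\mathbb E'x_j\le1/y_j$. By Markov's inequality, $\|R^{-1}\|_F^2\le(1+\theta)\frac3{2\theta}$ with $\mathbb P'$-probability at least $\theta/(1+\theta)$.

*The other norms.* Under $\mathbb P'$, the variable $\|R\|_F^2$ has mean $2\sum_jj\cosh t_j+O(d)$ and variance $O(d^2)$. With probability $1-o(1)$, it therefore lies between $(1-o(1))d^2$ and $(1+\theta^2)d^2$.

All the $a_j$ and $b_j$ have means at most $(1+3\theta)d+2$. By chi-square tail bounds, they exceed their means by at most $O(d^{2/3}\log d)$ with probability $1-o(1)$. They are then at most $2d$, so $\|R\|\le2\sqrt{2d}$.

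Since $2\sqrt2<3$ and $(1+\theta)(1+\theta^2)\frac3{2\theta}\le\frac3{2\theta}+2$, we conclude that $\mathbb P'(R\in\mathcal K_{d,\theta})\ge\theta/2$ for large $d$.

*The change of measure.* The log-likelihood ratio is
$$\log\frac{d\mathbb P'}{d\mathbb P}=\sum_j\Big[\log\frac{a_j}j+\frac{a_j}2(1-e^{-t_j})+\frac{b_j}2(1-e^{t_j})-t_j\Big].$$
Under $\mathbb P'$, its $j$th term has mean at most $j(\cosh t_j-1)+(y_j+2)/j$ and variance at most $C(1+y_j^2/j)$. By (A.4) and Chebyshev's inequality, the sum is at most $\frac3{16}\theta^2d^2+d^{3/2}$ with probability $1-o(1)$. For large $d$, it follows that
$$\mathbb P(R\in\mathcal K_{d,\theta})\ge\tfrac\theta4\exp\big(-\tfrac3{16}\theta^2d^2-d^{3/2}\big).\qquad∎$$

## Appendix B. Existence of a Good Submatrix

This section proves the upper bounds on $\tilde\psi$. We place the rare event of Lemma A.2 in a small $d\times d$ block of a triangular factorization of $G_S$. These blocks are nearly independent even when the subsets share a large fraction of their columns.

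Let $M=\min_S\tilde T_S$. If $S$ maximizes $|\det G_S|$, Cramer's rule bounds every entry of $G_S^{-1}G_{S^c}$ by one in absolute value [12]. Hence
$$M\le r.\tag{B.1}$$

### B.1. Candidates

Fix $\theta\in(0,1/4]$ and integers with $4\le d<r$ and $d\le k_2\le k-r$. Define
$$\mathcal A=\{Z\in\mathcal K_{d,\theta}:\ d^2\le\|Z\|_F^2\le d^2(1+1/r)\}.$$
This set is orthogonally invariant on both sides. Its members satisfy $\|Z\|^2\le18d$ and $\|Z^{-1}\|_F^2\le\frac3{2\theta}+2$.

Let $p$ be the Gaussian measure of $\mathcal A$. For Gaussian $Z$, the variable $\|Z\|_F^2$ is independent of $Z/\|Z\|_F$ and has density at least $c/d$ on $[d^2,d^2+d]$. Lemma A.2 gives
$$p\ge\frac cr\exp\big(-(\tfrac3{16}+o(1))\theta^2d^2\big)\qquad(d\to\infty).\tag{B.2}$$

Split $[k]$ into a first pool of size $k-k_2$ and a second pool of size $k_2$. A *candidate* is a set $S=B\cup D$, where $B$ has $r-d$ indices from the first pool and $D$ has $d$ indices from the second. Let $U_B$ be an orthonormal basis for the orthogonal complement of the range of $G_B$. Then
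$$Z_{B,D}=U_B^\top G_D$$
is a $d\times d$ Gaussian matrix. Call the candidate *good* if $Z_{B,D}\in\mathcal A$.

Let $W$ be the number of good candidates divided by its expectation, and put $v=\operatorname{Var}W$.

**Lemma B.1.** Put $\mu=\frac r{d-1}\big(\frac3{2\theta}+3\big)$. Then
$$\mathbb EM\le\mu+\sqrt{v\,\mathbb EM^2},\qquad\mathbb EM^q\le C\mu^q+4vr^q\quad(q=1,2).$$

*Proof.* Fix a candidate and write $Z=Z_{B,D}$. In an orthonormal basis that depends only on $G_B$,
$$G_S=\begin{bmatrix}R&H\\0&Z\end{bmatrix},\qquad T_S=\|R^{-1}\|_F^2+\|R^{-1}HZ^{-1}\|_F^2+\|Z^{-1}\|_F^2.$$
Here $R$, $H$, and $Z$ are independent, and $H$ is Gaussian. The variable $\|R^{-1}\|_F^2=\|G_B^\dagger\|_F^2$ is a sum of $r-d$ terms, each distributed as $1/\chi^2_{d+1}$. Its mean is $(r-d)/(d-1)$, and its $L^2$ norm is at most $Cr/d$. Therefore
$$\mathbb E[T_S\mid Z]=\frac{r-1}{d-1}\big(1+\|Z^{-1}\|_F^2\big)-1.$$
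For $Z\in\mathcal A$ this is at most $\mu$, and likewise $\mathbb E[T_S^2\mid Z]\le C\mu^2$.

Given $G_S$, the variable $\tilde T_S$ has mean $T_S$ and second moment at most $3T_S^2$. Since $M\le\tilde T_S$, averaging over candidates gives
$$\mathbb E[MW]\le\mu,\qquad\mathbb E[M^2W]\le C\mu^2.$$
For the first claim, write $M=MW+M(1-W)$ and use Cauchy–Schwarz. For the second, use $M^q\le2M^qW$ when $W\ge1/2$. The remaining event has probability at most $4v$, and (B.1) applies there. ∎

### B.2. Correlation between candidates

The next lemma is the main estimate. Its proof uses the fact that members of $\mathcal A$ have almost exactly the typical Frobenius norm, which removes the first-order correlation.

**Lemma B.2.** There is an absolute constant $C_0\ge1$ with the following property. For candidates $B\cup D$ and $B'\cup D'$, put $m=r-|B\cap B'|$ and $j=|D\cap D'|$. If $m\ge C_0d$, then
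$$\mathbb P(\text{both are good})\le p^2\exp(C_0j^2d/m).$$

*Proof.* Condition on the columns that the candidates share. The two events are then independent. If $j=0$, each has conditional probability $p$, so assume $j\ge1$.

Project $G_{D\cap D'}$ onto the $m$-dimensional orthogonal complement of the range of $G_{B\cap B'}$. Let $m\Theta$ be the resulting $j\times j$ Gram matrix. It is Wishart with $m$ degrees of freedom.

The range of $U_B$ is a uniform $d$-dimensional subspace of that complement. Up to orthogonal transformations, which preserve $\mathcal A$, the conditional law of $Z_{B,D}$ is thus that of
$$\big[\,\Xi(m\Theta)^{1/2},\ Z'\,\big].$$
Here $\Xi$ is a $d\times j$ corner of a Haar orthogonal $m\times m$ matrix, and $Z'$ is an independent Gaussian matrix. The same holds for the other candidate. Write $p\,g(\Theta)$ for their common conditional probability of being good. We must bound $\mathbb Eg(\Theta)^2$.

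*Step 1: Gaussian comparison.* We use a density comparison of the type in [6]. Put $m'=m-d-j-1$. By [8, Chapter 7], the density of $\Xi$ on $\{\|\Xi\|<1\}$ is
$$\pi^{-dj/2}\prod_{i=0}^{j-1}\frac{\Gamma((m-i)/2)}{\Gamma((m-d-i)/2)}\cdot\det(I-\Xi^\top\Xi)^{m'/2}.$$
Since $(\log\Gamma)'(x)\le\log x$, the logarithm of each gamma ratio is at most $\frac12\int_{m-d}^m\log(x/2)\,dx$. Bounding the logarithm by its tangent at $m'/m$ gives
$$\frac{m'}2\log\det(I-\Xi^\top\Xi)\le\frac j2\Big(m'\log\frac{m'}m+m-m'\Big)-\frac m2\|\Xi\|_F^2.$$
The bracket equals $\int_{m'}^m\log(m/x)\,dx$. So the density of $\Xi$, divided by that of a matrix with independent $\mathcal N(0,1/m)$ entries, is at most
$$\exp\Big(\frac j2\int_{m'}^{m-d}\log\frac mx\,dx\Big)\le e^{6j^2d/m},$$
provided that $m\ge6d$. For a $d\times d$ Gaussian matrix $Z$, it follows that
$$g(\Theta)\le e^{6j^2d/m}(\det\Theta)^{-d/2}\;\mathbb E\Big[\exp\Big(\tfrac12\operatorname{tr}\big(Z^\top Z\,((I-\Theta^{-1})\oplus0)\big)\Big)\,\Big|\,Z\in\mathcal A\Big].$$

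*Step 2: Averaging over rotations.* Let $\vartheta_i$ be the eigenvalues of $\Theta$. Let $E$ have the same eigenvectors, with eigenvalues $e_i=\max(1-1/\vartheta_i,-1)$. Replacing $I-\Theta^{-1}$ by $E$ can only increase the last expectation.

Given $Z\in\mathcal A$, we can write $Z^\top Z=O\Lambda O^\top$, with $O$ Haar on $SO(d)$ and independent of the diagonal matrix $\Lambda$. The logarithmic Sobolev inequality on $SO(d)$ [17, Chapter 5] gives
$$\log\mathbb Ee^{f(O)}\le\mathbb Ef(O)+C\lambda^2/d$$
whenever $f$ is $\lambda$-Lipschitz in the Frobenius norm. Take $f(O)=\frac12\operatorname{tr}(O\Lambda O^\top(E\oplus0))$. Then $\lambda\le18d\|E\|_F$. Since $|e_i|\le1$, the norm condition in $\mathcal A$ gives
$$\mathbb Ef(O)=\frac{\operatorname{tr}\Lambda\,\operatorname{tr}E}{2d}\le\frac d2\operatorname{tr}E+\frac{jd}{2r}.$$
Using $m\le r$, we obtain
$$\log g(\Theta)\le\frac{7j^2d}m+d\sum_i\Big(\frac{e_i-\log\vartheta_i}2+Ce_i^2\Big).$$

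The number $e_i-\log\vartheta_i$ is nonpositive if $\vartheta_i\ge1/2$, and equals $-1-\log\vartheta_i$ otherwise. Also $e_i^2\le C(\vartheta_i-1-\log\vartheta_i)$. With $\mathcal I(\Theta)=\operatorname{tr}\Theta-j-\log\det\Theta$, we conclude that
$$\log g(\Theta)\le7j^2d/m+C_1d\,\mathcal I(\Theta)\tag{B.3}$$
for an absolute constant $C_1$.

*Step 3: Averaging over $\Theta$.* Let $\mathbb E_\sigma$ denote expectation when $\sigma\Theta$ is Wishart with $\sigma$ degrees of freedom. The corresponding density is proportional to $e^{-\sigma\mathcal I(\Theta)/2}(\det\Theta)^{-(j+1)/2}$.

Put $a=2C_1d$ and $\sigma=m-2a$. If $C_0$ is large, then $\sigma\ge m/2\ge2(j+1)$. By Jensen's inequality,
$$\mathbb E_me^{a\mathcal I}=\big(\mathbb E_\sigma e^{-a\mathcal I}\big)^{-1}\le\exp(a\,\mathbb E_\sigma\mathcal I).$$
A Wishart determinant is a product of independent chi-square variables. A second use of Jensen's inequality gives
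$$\mathbb E_\sigma\mathcal I=\sum_{i=0}^{j-1}\mathbb E\log\frac\sigma{\chi^2_{\sigma-i}}\le j\log\frac\sigma{\sigma-j-1}\le\frac{Cj^2}m.$$
Together with (B.3), this yields $\mathbb Eg(\Theta)^2\le\exp(Cj^2d/m)$. ∎

**Corollary B.3.** Let $m_0\ge C_0d$ and $\nu=(d^2/k_2)\exp(C_0d^2/m_0)$. Let $m$ be defined from two independent uniform candidates. Then
$$v\le\frac{C_0d}{m_0}(\nu+\nu^2)e^\nu+\frac{\mathbb P(m<m_0)}p.$$

*Proof.* When $m<m_0$, bound the joint probability by $p$. This gives the last term. The other pairs contribute at most $\mathbb E[\exp(C_0j^2d/m_0)-1]$.

We have $\mathbb P(j=i)\le\binom di(d/k_2)^i\le(d^2/k_2)^i/i!$. Using $e^x-1\le xe^x$ and $i^2\le id$, we bound that expectation by $(C_0d/m_0)\sum_ii^2\nu^i/i!$. The series equals $(\nu+\nu^2)e^\nu$. ∎

### B.3. Proof of the upper bounds in Theorem 3.1

*Part (a).* Bounded $r$ is covered by (B.1), so assume that $r$ is large. Put $\ell=r\log(k/r)$, and note that $r\log2\le\ell\le r^2\log3$. Choose
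$$\theta=\tfrac14,\qquad k_2=\lfloor k/4\rfloor,\qquad m_0=r/50,\qquad d=\lfloor c_0\sqrt\ell\rfloor.$$
Here $c_0\le1/4$ is an absolute constant so small that $m_0\ge C_0d$ and $50C_0c_0^2\le1/4$. Then
$$\nu\le C(r/k)^{3/4}\log(k/r)\le C(r/k)^{1/2}.$$

The event $m<m_0$ requires $|B\cap B'|\ge i:=\lceil0.98r\rceil$. Since $4r/(3k)\le(r/k)^{1/2}$,
$$\mathbb P(m<m_0)\le\binom ri\Big(\frac{4r}{3k}\Big)^i\le e^{0.1r-0.49\ell}\le e^{-\ell/3}.$$
By (B.2), $1/p\le Cre^{d^2}\le Cre^{\ell/16}$. Lemma B.1 and Corollary B.3 give
$$\tilde\psi\le\frac{Cr}d+Cd\,(r/k)^{1/2}+Cr^2e^{-\ell/4}\le\frac{Cr}{\sqrt\ell}.$$
The last step uses the boundedness of $(r/k)^{1/2}\log(k/r)$. Since $L\le C\ell$, part (a) follows.

*Part (b).* Now $L/r$ tends to a positive limit. Fix $\theta,\delta\in(0,1/4]$. Take $k_2=m_0=\lceil\eta r\rceil$, where $0<\eta<\min(1,\kappa-1)$. Implicit constants may depend on $\kappa,\theta,\delta,\eta$.

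Since $m=d+|B\setminus B'|$,
$$\mathbb P(m<m_0)\le\binom{k-k_2}{r-d}^{-1}\sum_{i\le m_0}\binom ri\binom ki.$$
By Stirling's formula, we can fix $\eta$ so small that the right side is at most $e^{-(1-\delta)L}$ for large $r$, whenever $d=O(\sqrt r)$.

We apply the construction twice. First take $d=\lceil r^{2/5}\rceil$. Then $\nu=O(r^{-1/5})$ and $1/p=e^{o(r)}$, so $v=O(r^{-4/5})$. Lemma B.1 with $q=2$ gives
$$\mathbb EM^2=O(r^{6/5}).$$

Next let $d$ be the largest integer with $\frac3{16}\theta^2d^2\le(1-2\delta)L$. Then $d$ has order $\sqrt r$, and $\nu=O(1)$. By (B.2), $\mathbb P(m<m_0)/p\le e^{-\delta L/2}$ for large $r$. Hence $v=O(r^{-1/2})$. The first inequality of Lemma B.1 gives
$$\tilde\psi\le\frac r{d-1}\Big(\frac3{2\theta}+3\Big)+O(r^{7/20})=\Big(\frac{1+2\theta}{\sqrt{1-2\delta}}\,c_\star+o(1)\Big)\frac r{\sqrt L}.$$
Let $\theta,\delta\to0$. ∎

## Appendix C. Greedy Pivoting

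**Lemma C.1.** Let $2r+1\le k\le3^r$, and let $S$ be the greedy set of an $r\times k$ Gaussian matrix. Then $\mathbb ET_S\ge cr/\log k$.

*Proof.* Index the steps by the remaining dimension $l=r,r-1,\dots,1$. Let $\pi(l)$ be the pivot at step $l$, and index the triangular factor $R$ of $G_S$ in the same way.

Take independent standard normal variables $\xi_{t,i}$ for $t\in[r]$ and $i\in[k]$. The pair $(\pi,R)$ has the same law as the following one. Let $\pi(l)$ maximize $\sum_{t\le l}\xi_{t,i}^2$ over the unused indices $i$, and put
$$R_{l,l}^2=\sum_{t\le l}\xi_{t,\pi(l)}^2,\qquad R_{t,l}=\xi_{t,\pi(l)}\quad(t>l).$$

To see this, argue by induction over the steps. In both models, given the past and the current residual lengths, the unused residuals have independent uniform directions. The pivot depends only on the lengths. Each other residual then loses its component along a direction independent of it. That direction is the pivot direction in one model and a coordinate axis in the other. The removed components have the same joint law, and the new directions are again independent and uniform.

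Condition on all the $|\xi_{t,i}|$, which determine $\pi$. Let $x_l$ be the squared norm of column $l$ of $R^{-1}$, averaged over the signs. The signs in column $l$ of $R$ are independent of the earlier columns of $R^{-1}$. Hence $R^{-1}R=I$ gives
$$x_l=\frac{1+\sum_{t>l}\xi_{t,\pi(l)}^2x_t}{R_{l,l}^2}.$$

Put $\lambda=\log(4rk)$ and $\beta_l=\sqrt{\lambda/l}$. Define deterministic numbers by downward recursion:
$$U_l=1+\sum_{t>l}w_t,\qquad w_l=(1-4\beta_l)_+\,\frac{U_l}{l}.$$
Then $\sum_{t>l}w_t^2\le U_l^2/l$.

For nonnegative weights $\alpha_t$, the Laurent–Massart inequalities [16, Lemma 1] bound each of the following probabilities by $e^{-\lambda}$:
$$\mathbb P\Big(\sum_t\alpha_t(\xi_t^2-1)<-2\|\alpha\|_2\sqrt\lambda\Big),\qquad\mathbb P\big(\chi_l^2>l+2\sqrt{l\lambda}+2\lambda\big).$$
So, with probability at least $1/2$, we have for all $l$ and $i$
$$1+\sum_{t>l}\xi_{t,i}^2w_t\ge(1-2\beta_l)U_l,\qquad\sum_{t\le l}\xi_{t,i}^2\le(1+2\beta_l+2\beta_l^2)\,l.$$
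Since $(1-2\beta)/(1+2\beta+2\beta^2)\ge1-4\beta$, downward induction gives $x_l\ge w_l$ on this event. Thus $\mathbb ET_S\ge(U_0-1)/2$.

Finally, $U_0=\prod_{l=1}^r(1+(1-4\beta_l)_+/l)$, so
$$\log U_0\ge\sum_{16\lambda\le l\le r}\Big(\log(1+1/l)-4\sqrt\lambda\,l^{-3/2}\Big)\ge\log(r/\lambda)-C.$$
It follows that $\mathbb ET_S\ge cr/\log k-1/2$. By (A.3), we also have $\mathbb ET_S\ge\psi\ge c$. Combining the two bounds proves the lemma. ∎
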